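# Polynomial-Time Aggregation of Linear Stocking Rules for the Distribution-Free Perishable Inventory Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A newsvendor facing an arbitrary demand sequence wants to earn as much as the best linear stocking rule with $d$ state variables. Direct aggregation of such rules takes time exponential in $d$. We give deterministic polynomial-time algorithms that compete with rules whose realized orders lie in a known interval $[0,B]$. Against all rules satisfying a linear recurrence of order $d$, the regret over $N$ periods is $O(B\sqrt{dN\ln(5N/d)})$. For fixed price and cost, this is optimal up to the logarithmic factor. Against rules that also react to $s$ bounded signals, such as past demand, and have no eigenvalue outside the closed unit disc, the regret is $\tilde O(B\sqrt{(s+1)d^3N})$. A known bound on the rule's impulse response enters only through its logarithm. No stability margin, symmetry, diagonalizability or noise model is required.

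**Keywords:** newsvendor problem; prediction with expert advice; seasonality; linear dynamical systems.

## 1. Introduction

A seller of a perishable product must fix its stock before seeing demand. In practice, the stock often follows a trend multiplied by a seasonal profile, or an exponential smoothing or ARIMA forecast plus a safety stock. These are linear rules with a modest number $d$ of state variables. Their growth rates, periods and smoothing constants are unknown, and the model behind them may be wrong. We ask whether the seller can efficiently match the best such rule without any statistical assumption.

Levina, Levin, McGill, Nediak and Vovk [12] applied the Weak Aggregating Algorithm (WAA) of [10] to bounded Lipschitz parametric classes of time-dependent stocking rules. They bounded the *regret*, the shortfall in total profit relative to the best rule, by $O(\sqrt N\ln N)$. Their algorithm is explicit for constant stock levels. In general it requires an integral over the parameter space, and a grid for that integral is exponentially large in the dimension. Seasonal rules also violate the Lipschitz assumption, because an error in the period accumulates over time. The algorithms of [8] and [13] need only sales data, but compete with constant stock levels.

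The closest efficient methods come from time-series prediction. [2] competes with ARMA predictors whose memory decays geometrically. Spectral filtering [7] permits long memory but requires a symmetric transition matrix, which excludes general seasonality. Its extension [6] permits complex eigenvalues, at the price of a term proportional to the total noise energy. [14] treats eigenvalues near the real axis. When the state is hidden, [4] assumes Gaussian noise and pays for the memory of the comparison filter. Finally, [9] and [15] efficiently estimate sequences obeying an unknown recurrence, under Gaussian noise.

These restrictions matter even for seasonal smoothing of demand, $x_n=(1-a)x_{n-t}+aD_{n-t}$. Its modes are the $t$th roots of $1-a$. They point in all directions and approach the unit circle as $a\to0$.

Our results are as follows. The horizon $N$, the order $d\le N$ and the stock limit $B$ are known, and $p$ is the selling price.

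1. An explicit algorithm, using $O(N)$ operations per period, has regret at most $26pB\sqrt{dN\ln(5N/d)}$ against every $[0,B]$-valued recurrence of order $d$ (Theorem 1). Regret of order $\sqrt{dN}$ is unavoidable (Proposition 1).
2. Our main result covers linear rules driven by $s$ bounded signals, with spectral radius at most one and realized orders in $[0,B]$. Given a bound $\Lambda$ on their impulse responses, we obtain regret $\tilde O(pB\sqrt{(s+1)d^3N})$ in time polynomial in $N,d,s$ and $\ln\Lambda$ (Theorem 2). Here $\tilde O$ hides logarithms, including $\ln\Lambda$. Some dependence on $\Lambda$ is necessary (Proposition 2).
3. Both guarantees hold for every demand sequence. Apart from the signals, the algorithms observe only whether the stock sold out.

Theorem 2 also applies to prediction under convex Lipschitz losses. To our knowledge, it is the first polynomial-time $\tilde O(\mathrm{poly}(d)\sqrt N)$ regret bound, on arbitrary data, against general marginally stable linear systems with bounded output.

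The main obstacle is cancellation. A rule can place moderate orders although its individual modes are enormous, so learning the modes separately is too costly. We instead split the rule's *output* by bounded causal filters. The pieces have small total energy, and each is close to one of $O(N)$ explicit low-dimensional linear families. Section 2 shows how to aggregate such families, and §3 constructs them.

## 2. The General Algorithm

Like the WAA, our algorithm places exponential weights on a continuum of experts. We add a quadratic correction to the exponent, as in [11], and use Gaussian priors, as in the method of mixtures (see [1]). All integrals are then explicit. The techniques of this section are standard.

Pool consists of a finite set $\mathcal A$ of linear families. An expert is a pair $\theta=(\alpha,w)\in\mathcal A\times\mathbb R^r$.

**Linear aggregation protocol**

FOR $n=1,\dots,N$:

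&emsp;Pool announces features $z_n^\alpha\in\mathbb R^r$ for each $\alpha\in\mathcal A$

&emsp;Each expert $\theta=(\alpha,w)$ recommends $\gamma_n^\theta=\langle w,z_n^\alpha\rangle$

&emsp;Master announces $\gamma_n\in\mathbb R$

&emsp;Nature announces $g_n\in[-1,1]$, and Master gains $g_n\gamma_n$

END FOR

Under the prior $q$, let $\alpha$ be uniform and $w$ an independent standard Gaussian vector. Put
$$A_n^\alpha=I+\sum_{t\le n}z_t^\alpha(z_t^\alpha)^\top,\qquad b_n^\alpha=\sum_{t\le n}g_tz_t^\alpha .$$
The total weight after round $n$ is
$$W_n:=\int\exp\Big(\sum_{t\le n}\big(g_t\gamma_t^\theta-\tfrac12(\gamma_t^\theta)^2\big)\Big)q(\mathrm d\theta)
=\frac1{|\mathcal A|}\sum_{\alpha}\frac{\exp\big(\frac12(b_n^\alpha)^\top(A_n^\alpha)^{-1}b_n^\alpha\big)}{\sqrt{\det A_n^\alpha}}.\tag{1}$$
Let $W_n^\pm$ be the values that $W_n$ would take if $g_n=\pm1$. Given a scale $\kappa>0$, Master announces
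$$\gamma_n:=\kappa\,\frac{W_n^+-W_n^-}{W_n^++W_n^-}.\tag{2}$$
With rank-one updates, a round takes $O(|\mathcal A|r^2)$ operations. Throughout, we count arithmetic operations and evaluations of elementary functions. We write $\|\cdot\|$ for the Euclidean norm.

**Lemma 1.** *Take experts $(\alpha_i,w_i)$ from distinct families, with recommendation sequences $x^i\in\mathbb R^N$. For any positive numbers $a_i$ summing to one,*
$$\sum_{n=1}^Ng_n\Big(\sum_ix_n^i-\gamma_n\Big)\le
\frac1{2\kappa}\sum_i\frac{\|x^i\|^2+\|w_i\|^2}{a_i}
+\kappa\sum_ia_i\Big(\tfrac12\ln\det A_N^{\alpha_i}+\ln(a_i|\mathcal A|)\Big).\tag{3}$$

*Proof.* The weight $W_n$ is convex in $g_n$, and $\cosh t\le e^{t^2/2}$. Hence
$$W_n\le\frac{W_n^++W_n^-}{2}\Big(1+\frac{g_n\gamma_n}{\kappa}\Big)\le W_{n-1}e^{g_n\gamma_n/\kappa}.$$
Since $W_0=1$, we have $\sum_ng_n\gamma_n\ge\kappa\ln W_N$.

For positive definite $A$ and any $w$, we have $\frac12b^\top A^{-1}b\ge\langle b,w\rangle-\frac12w^\top Aw$. With $w=w_i/(\kappa a_i)$, this shows that the summand $V_i$ of family $\alpha_i$ in (1), at $n=N$, satisfies
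$$\ln V_i\ge\frac{\langle g,x^i\rangle}{\kappa a_i}-\frac{\|x^i\|^2+\|w_i\|^2}{2\kappa^2a_i^2}-\tfrac12\ln\det A_N^{\alpha_i}.$$
Jensen's inequality gives $\ln W_N\ge\sum_ia_i\ln\big(V_i/(a_i|\mathcal A|)\big)$. These three bounds imply (3). □

Thus Master competes with *sums* of experts, provided the summands have small total energy.

## 3. The Algorithm for the Newsvendor Problem

Let $0<c<p$ be the unit cost and price. Stock $y$ and demand $D$ yield the profit $\pi(D,y)=p\min(y,D)-cy$.

**Newsvending protocol with signals**

FOR $n=1,\dots,N$:

&emsp;Nature announces signals $u_n=(u_n^1,\dots,u_n^s)\in[-B,B]^s$

&emsp;Newsvendor announces $y_n\in[0,B]$

&emsp;Nature chooses $D_n\ge0$ and reveals $\mathbf 1\{D_n\ge y_n\}$

END FOR

Nature may react to all earlier moves. The signals may record weather, promotions or, when it is observed, the previous demand. We allow $s=0$. Write $G_N$ for Newsvendor's total profit, and $G_N(y')=\sum_n\pi(D_n,y_n')$ for that of another order sequence $y'$.

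Newsvendor computes (2) and orders the point $y_n$ of $[0,B]$ nearest to $\gamma_n$. With $\tilde g_n:=\mathbf 1\{D_n\ge y_n\}-c/p$, the feedback passed to Master is
$$g_n:=\begin{cases}0&\text{if }\tilde g_n(\gamma_n-y_n)>0,\\ \tilde g_n&\text{otherwise.}\end{cases}$$
The use of the stock-out indicator as a gradient follows [8]. The treatment of the constraint is a variant of a reduction in [3].

**Lemma 2.** *Let $\mathcal R$ be the right-hand side of (3). For every $y'\in[0,B]^N$,*
$$G_N(y')-G_N\le p\Big\|y'-\sum_ix^i\Big\|_1+p\,\mathcal R .$$

*Proof.* By concavity, $\pi(D_n,y_n')-\pi(D_n,y_n)\le p\tilde g_n(y_n'-y_n)$. We claim that
$$\tilde g_n(y_n'-y_n)\le g_n(y_n'-\gamma_n).$$
If $\tilde g_n(\gamma_n-y_n)>0$, the right side is zero. The left side is then nonpositive, because $(y_n'-y_n)(\gamma_n-y_n)\le0$. Otherwise, the left side minus the right side equals $\tilde g_n(\gamma_n-y_n)\le0$. Now sum over $n$, and use $|g_n|\le1$ and Lemma 1. □

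### 3.1. Explicit algorithm for trend and seasonal rules

Call $x\in\mathbb R^N$ a *recurrence of order $d$* if there are real $\tau_1,\dots,\tau_d$ such that
$$x_n=\tau_1x_{n-1}+\dots+\tau_dx_{n-d},\qquad d<n\le N.$$
Examples are polynomials, growing and decaying exponentials, and sinusoids of any frequency. Orders at most add under sums and at most multiply under products. We place no restriction on the coefficients or the characteristic roots.

The algorithm divides time into blocks that shrink toward both ends of the horizon. For $T=d,2d,4d,\dots$, the periods $n\le\lceil N/2\rceil$ with $T<n\le2T$ form a block of *scale* $T$. So do the periods $n>\lceil N/2\rceil$ with $T<N+1-n\le2T$. In the remaining periods, of which there are at most $2d$, Newsvendor orders nothing.

On each nonempty block, Newsvendor starts (2) afresh. There are $3T$ two-dimensional families, indexed by $0\le k<3T$, and
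$$z_n^k=T^{-1/2}(\cos\omega_kn,\ \sin\omega_kn),\qquad\omega_k=\frac{2\pi k}{3T},\qquad\kappa=B\sqrt{\frac{6Td}{\ln(5T/d)}}.$$
This takes $O(N)$ operations per period.

**Theorem 1.** *Let $1\le d\le N$. For every demand sequence, every $y'\in[0,B]^N$ and every recurrence $x\in[-B,B]^N$ of order $d$,*
$$G_N\ge G_N(y')-p\|y'-x\|_1-26\,pB\sqrt{dN\ln(5N/d)}.$$
*In particular, one may take $y'=x$ when $x\in[0,B]^N$.*

*Proof.* Fix a block of scale $T$. All periods within distance $T-1$ of it lie in $[1,N]$. We first expand $x$ on the block, using the reproducing-filter idea of [9] in a form based on [15].

Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto the $d$-dimensional solution space of the recurrence. For $n$ in the block and $0\le a<T$, the vector $(x_{n-a+b})_{b=0}^{T-1}$ belongs to that space. Therefore $x_n=\sum_b\Pi_{ab}x_{n-a+b}$. Averaging over $a$ gives
$$x_n=\sum_{|l|<T}\phi_lx_{n+l},\qquad\phi_l:=\frac1T\sum_{b-a=l}\Pi_{ab}.\tag{4}$$
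The function
$$\Phi(\omega):=\sum_l\phi_le^{\mathrm il\omega}=\frac1T\big\|\Pi(e^{\mathrm ib\omega})_{b=0}^{T-1}\big\|^2$$
takes values in $[0,1]$. Consequently $\sum_k\Phi(\omega_k)^2\le\sum_k\Phi(\omega_k)=3T\phi_0=3d$.

Fewer than $3T$ consecutive periods occur in (4). On them, the discrete Fourier transform gives $x_n=\sum_k\hat x_ke^{\mathrm i\omega_kn}$ with $\sum_k|\hat x_k|^2\le B^2$. Put $\beta_k=\Phi(\omega_k)\hat x_k$. By (4) and the Cauchy–Schwarz inequality, on the block we have
$$x_n=\sum_k\operatorname{Re}(\beta_ke^{\mathrm i\omega_kn}),\qquad\sum_k|\beta_k|\le B\sqrt{3d},\qquad\sum_k|\beta_k|^2\le B^2.$$

The $k$th summand is the recommendation $x^k$ of an expert $(k,w_k)$ with $\|x^k\|^2+\|w_k\|^2\le2T|\beta_k|^2$. Also, $\ln\det A^k\le\operatorname{tr}(A^k-I)\le1$ at the end of the block. Choose
$$a_k=\frac{|\beta_k|}{2B\sqrt{3d}}+a_*,$$
where $a_*\in(0,1/(3T)]$ makes the sum equal to one. The first term of (3) is then at most $6TdB^2/\kappa$. By Jensen's inequality,
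$$\tfrac12+\sum_ka_k\ln(3Ta_k)\le\tfrac12+\ln\Big(3T\sum_ka_k^2\Big)\le\tfrac12+\ln\Big(\frac T{2d}+2\Big)\le\ln\frac{5T}d .$$
Thus $\mathcal R\le2B\sqrt{6Td\ln(5T/d)}$.

Nonempty blocks have $T<N/2$, so $\sum\sqrt T\le2(1+\sqrt2)\sqrt N$ over all blocks. By Lemma 2, the blocks contribute at most $p\|y'-x\|_1+24pB\sqrt{dN\ln(5N/d)}$ to the regret. The remaining periods contribute at most $2dpB\le2pB\sqrt{dN}$. □

Unlimited computation and full observation of demand can save at most the logarithmic factor and a constant depending on $\rho:=c/p$.

**Proposition 1.** *Let $1\le d\le N$. There is a demand distribution under which every strategy has expected regret at least $\frac14\rho(1-\rho)pB\sqrt{dN}$ against the best $[0,B]$-valued rule of period $d$.*

*Proof.* Let $D_n=BX_n$, where the $X_n$ are independent Bernoulli variables with mean $\rho$. Then $\pi(D_n,y)=py(X_n-\rho)$, so every strategy has expected profit zero.

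Let $Y$ be a sum of $t$ of the variables $X_n-\rho$, let $Y'$ be an independent copy, and let $\epsilon_j$ be independent random signs. Symmetrization, Jensen's inequality and Khintchine's inequality give
$$\mathbb EY^+=\tfrac12\mathbb E|Y|\ge\tfrac14\mathbb E|Y-Y'|\ge\tfrac12\rho(1-\rho)\,\mathbb E\Big|\sum_{j\le t}\epsilon_j\Big|\ge\rho(1-\rho)\sqrt{t/8}.\tag{5}$$
On each residue class modulo $d$, the best periodic rule earns $pBY^+$ with $t\ge N/(2d)$. Sum (5) over the $d$ classes. □

### 3.2. Main Result

We now let the rule react to the signals. A *linear rule of order $d$* has the form
$$\xi_{n+1}=F\xi_n+Eu_n,\qquad x_n=f^\top\xi_n+f_0^\top u_n,\qquad\xi_n\in\mathbb R^d,$$
with arbitrary real parameters $F,E,f,f_0,\xi_1$. It is *marginally stable* if all eigenvalues of $F$ have modulus at most one. Jordan blocks on the unit circle are allowed.

To account for the initial state, introduce an extra signal with $u_1^0=B$ and $u_n^0=0$ for $n>1$. Then
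$$x_n=\sum_{a=0}^s\sum_{l=0}^{n-1}h_l^au_{n-l}^a .\tag{6}$$
Here $h_l^0=f^\top F^l\xi_1/B$. For $a\ge1$, we have $h_0^a=(f_0)_a$ and $h_l^a=(f^\top F^{l-1}E)_a$ when $l\ge1$.

The rule has *size at most $\Lambda$* if $|h_l^a|\le\Lambda$ for all $a$ and all $l<N$. Only $\ln\Lambda$ will matter, so this condition is mild. If a marginally stable rule has $F,E,f,f_0,\xi_1/B$ of norm at most $C\ge1$, Schur triangularization shows that one can take $\ln\Lambda=O(d\ln(2CN))$.

Given $1\le d\le N$ and $\Lambda\ge1$, set
$$m=\lceil\log_2(25(s+1)N^6\Lambda)\rceil,\qquad M=\lceil4dm\ln4d\rceil,\qquad R=171dM,\qquad r=2(s+1)R.$$
Let $K=2^S$ be the power of two in $[2N,4N)$.

Pool has one family $(k,j)$ for each scale $k=1,2,4,\dots,K/2$ and each $0\le j<k$. Thus $|\mathcal A|<4N$. Put $\omega_{k,j}=2\pi j/k$ and $L_k=2dMk$. The $r$ features of family $(k,j)$ in period $n$ are the real and imaginary parts of
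$$\sigma\sum_{l=0}^{\min(L_k,\,n-1)}e^{\mathrm il\omega_{k,j}}\,C_\nu\Big(\frac{2l}{L_k}-1\Big)u_{n-l}^a,\qquad0\le a\le s,\quad0\le\nu<R.\tag{7}$$
Here $C_\nu(\cos t)=\cos\nu t$ is the Chebyshev polynomial, and $\sigma=16N\Lambda\sqrt{s+1}/B$. Newsvendor runs (2) over the whole horizon with $\kappa=BS\sqrt{210\,dN/(rm)}$. A period takes $O(Nr(N+r))$ operations, which is polynomial in $N,d,s$ and $\ln\Lambda$.

**Theorem 2.** *Consider any sequence of signals and demands. Let $x$ be the output, on these signals, of any marginally stable linear rule of order $d$ and size at most $\Lambda$, and suppose that $\|x\|^2\le NB^2$. Then, for every $y'\in[0,B]^N$,*
$$G_N\ge G_N(y')-p\|y'-x\|_1-1250\,pB\,m\log_2(4N)\sqrt{(s+1)\,d^3N\ln4d}.$$
*In particular, one may take $y'=x$ when the rule's realized orders lie in $[0,B]$.*

The proof needs a filter that cancels one eigenvalue and barely affects distant frequencies. It must also amplify so little that $d$ such filters can be composed. Polynomials that vanish at a point of the unit circle and are almost bounded by one go back to Halász [5]. The following version is in addition very flat at the origin.

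**Lemma 3.** *There is a polynomial $\psi$ such that $1-\psi(v)$ is a convex combination of $v^m,\dots,v^M$, and $|\psi(v)|\le1+1/d$ for $|v|\le1$. In particular, $\psi(1)=0$, and $|1-\psi(v)|\le|v|^m$ for $|v|\le1$.*

*Proof.* Put $\varepsilon=1/(2dm+1)$ and $M'=\lfloor\varepsilon^{-1}\ln4d\rfloor$, so that $m+M'\le M$. Let $X$ be geometric, with $\mathbb P(X=l)=\varepsilon(1-\varepsilon)^l$ for $l\ge0$. Define
$$\psi(v)=1-\mathbb Ev^{m+\min(X,M')}.$$
For $|v|\le1$, removing the truncation changes this by at most $2(1-\varepsilon)^{M'+1}\le1/(2d)$. Without truncation,
$$1-\mathbb Ev^{m+X}=\frac{(1-\varepsilon)(1-v)+\varepsilon(1-v^m)}{(1-\varepsilon)(1-v)+\varepsilon}.$$
Since $\operatorname{Re}(1-v)\ge0$, the denominator has modulus at least $(1-\varepsilon)|1-v|$. Since $|1-v^m|\le m|1-v|$, the ratio has modulus at most $1+m\varepsilon/(1-\varepsilon)=1+1/(2d)$. □

*Proof of Theorem 2.* Identify a sequence $x$ with $\sum_nx_n\zeta^{n-1}$ modulo $\zeta^N$. Power series then act on sequences by multiplication, which is causal convolution. Truncation cannot increase the norm, so Parseval's identity gives, for any polynomials $T_j$,
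$$\sum_j\|T_jx\|^2\le\|x\|^2\max_{|\zeta|=1}\sum_j|T_j(\zeta)|^2.\tag{8}$$

Equation (6) reads $x=\sum_aH_au^a$, where $H_a(\zeta)=\sum_{l\ge0}h_l^a\zeta^l$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $F$, with multiplicity, and put $Q(\zeta)=\prod_t(1-\lambda_t\zeta)$. By Cramer's rule, each $QH_a$ is a polynomial of degree at most $d$. The filters constructed below depend on these eigenvalues, but they are used only in the analysis.

*Step 1: splitting by scale.* Define
$$V_k(v)=\frac1k\sum_{l=0}^{k-1}v^l,\qquad\psi_{k,t}(\zeta)=\psi(V_k(\lambda_t\zeta)),\qquad\Psi_k=\prod_{t=1}^d\psi_{k,t}.$$
Since $\psi(V_k(1))=0$, the polynomial $\psi_{k,t}$ is divisible by $1-\lambda_t\zeta$. Since $|\lambda_t|\le1$, its modulus on the unit circle is at most $1+1/d$. Also, $V_1\equiv1$, so $\Psi_1=0$.

Modulo $\zeta^N$, multiplication by $V_K(\lambda_t\zeta)$ has operator norm at most $N/K\le1/2$. By Lemma 3, multiplication by $\psi_{K,t}$ is therefore within $2^{-m}$ of the identity. Removing the $d$ factors one at a time gives
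$$\Big\|x-\sum_{k=1,2,4,\dots,K/2}(\Psi_{2k}-\Psi_k)x\Big\|=\|x-\Psi_Kx\|\le ed\,2^{-m}\|x\|.\tag{9}$$

*Step 2: splitting by frequency.* Fix a scale $k$. Assign each eigenvalue to a group $j$ for which $\omega_{k,j}$ is within circular distance $\pi/k$ of its argument, taking $\arg0=0$. Pass from $\Psi_k$ to $\Psi_{2k}$ by replacing the factors $\psi_{k,t}$ with $\psi_{2k,t}$, one group at a time. Let $T_{k,j}$ be the change made at group $j$. Then
$$\Psi_{2k}-\Psi_k=\sum_jT_{k,j},$$
where the sum runs over the at most $d$ nonempty groups.

Let $I_{k,j}$ be the set of frequencies within circular distance $5\pi/k$ of $\omega_{k,j}$. We claim that:

- (a) $T_{k,j}H_a$ is a polynomial of degree at most $L_k$;
- (b) $|T_{k,j}|\le2e$ on the unit circle;
- (c) $|T_{k,j}(e^{-\mathrm i\omega})|\le2ed\,2^{-m}$ for $\omega\notin I_{k,j}$.

Indeed, $T_{k,j}$ is a difference of two products, each containing one factor for every eigenvalue. This gives (b). It also shows that $Q$ divides $T_{k,j}$. Hence $T_{k,j}H_a$ is a polynomial of degree at most $dM(2k-1)+d\le L_k$, which is (a).

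For (c), note that $|1-v|\ge|\arg v|/\pi$ when $|v|\le1$ and the argument is taken in $[-\pi,\pi]$. Let $\lambda_t$ belong to group $j$, let $\omega\notin I_{k,j}$, and put $v=\lambda_te^{-\mathrm i\omega}$. Then $|1-v|\ge4/k$. This also holds if $\lambda_t=0$, because such an $\omega$ exists only for $k>5$. Hence
$$|V_k(v)|,\ |V_{2k}(v)|\le\frac2{k|1-v|}\le\frac12 .$$
Both $\psi_{k,t}$ and $\psi_{2k,t}$ are thus within $2^{-m}$ of one at $e^{-\mathrm i\omega}$. Each of the at most $d$ replacements changes the product by at most $2e\,2^{-m}$, which proves (c).

A frequency belongs to at most six of the arcs $I_{k,j}$ of a given scale. Since $d^3\le4^m$, properties (b) and (c) give
$$\sum_j|T_{k,j}|^2\le24e^2+4e^2d^34^{-m}\le207$$
on the unit circle. There are $S$ scales, so (8) yields
$$\sum_{k,j}\|T_{k,j}x\|^2\le207\,SNB^2.\tag{10}$$
This estimate depends only on the output of the rule, however large its modes are.

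*Step 3: each piece is close to an expert.* Fix a nonempty group $(k,j)$, and let $\eta_l^a$ be the coefficient of $\zeta^l$ in $T_{k,j}H_a$. By (a),
$$(T_{k,j}x)_n=\sum_a\sum_{l=0}^{\min(L_k,\,n-1)}\eta_l^au_{n-l}^a .\tag{11}$$
Let $\bar H_a=\sum_{l<N}h_l^a\zeta^l$. Its modulus on the unit circle is at most $N\Lambda$, and for $l<N$,
$$\eta_l^a=\frac1{2\pi}\int_{\omega_{k,j}-\pi}^{\omega_{k,j}+\pi}(T_{k,j}\bar H_a)(e^{-\mathrm i\omega})\,e^{\mathrm il\omega}\,\mathrm d\omega .$$
By (c), the frequencies outside $I_{k,j}$ contribute at most $2edN\Lambda2^{-m}$ in modulus.

For $\omega\in I_{k,j}$ and real $l\in[0,L_k]$, we have $|l(\omega-\omega_{k,j})|\le10\pi dM$. The Taylor polynomial of $e^{\mathrm il(\omega-\omega_{k,j})}$ of degree $R-1$ therefore has error at most
$$(10\pi e\,dM/R)^R\le2^{-R}\le2^{-m}.$$
Substitute it into the integral over $I_{k,j}$ and use (b). We obtain a polynomial $P_a$ of degree less than $R$, with $|P_a|\le4eN\Lambda$ on $[0,L_k]$, such that
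$$\big|\eta_l^a-e^{\mathrm il\omega_{k,j}}P_a(l)\big|\le2e(d+1)N\Lambda2^{-m},\qquad0\le l\le\min(L_k,N-1).\tag{12}$$
This is an instance of the classical time–bandwidth principle [17].

Expand $P_a(l)=\sum_{\nu<R}\beta_{a\nu}C_\nu(2l/L_k-1)$. Parseval's identity for cosine series gives $\sum_\nu|\beta_{a\nu}|^2\le2(4eN\Lambda)^2$. Let $w_{k,j}$ have coordinates $\operatorname{Re}\beta_{a\nu}/\sigma$ and $-\operatorname{Im}\beta_{a\nu}/\sigma$, matched to the real and imaginary parts of (7). Then
$$\|w_{k,j}\|^2\le32e^2(s+1)N^2\Lambda^2/\sigma^2\le B^2.$$
By (11), (12) and $d+1\le2N$, the recommendations $x^{k,j}$ of this expert satisfy
$$\|x^{k,j}-\operatorname{Re}(T_{k,j}x)\|_1\le4e(s+1)N^4\Lambda B\,2^{-m}.\tag{13}$$

*Step 4: aggregation.* The number $J$ of pieces is at most $dS\le2N^2$. The $\ell_1$ norm of the error in (9) is at most $eN^2B2^{-m}$. Together with all the errors (13), it totals at most $9e(s+1)N^6\Lambda B2^{-m}\le B$. Since $x$ is real, it follows that
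$$\Big\|x-\sum_{k,j}x^{k,j}\Big\|_1\le B.$$
The same error bound and (10) give
$$\sum_{k,j}\big(\|x^{k,j}\|^2+\|w_{k,j}\|^2\big)\le414SNB^2+2B^2+dSB^2\le420\,SNB^2.$$

Every feature has modulus at most $\sigma NB$. Thus the diagonal entries of $A_N^\alpha$ are at most $1+256(s+1)N^5\Lambda^2\le4^m$. Hadamard's inequality and $|\mathcal A|\le2^m$ give
$$\tfrac12\ln\det A_N^\alpha+\ln|\mathcal A|\le(r+1)m\ln2\le rm.$$
Apply Lemma 2 with all $a_i=1/J$:
$$G_N(y')-G_N-p\|y'-x\|_1\le p\Big(B+\frac{210\,dS^2NB^2}\kappa+\kappa rm\Big)\le30\,pBS\sqrt{dNrm}.$$
Finally, $S\le\log_2(4N)$ and $r\le1710(s+1)d^2m\ln4d$. □

Periodic rules with values in $[0,B]$ are marginally stable and have size at most one. By Proposition 1, the factor $\sqrt N$ and a polynomial dependence on $d$ are therefore necessary in Theorem 2. The size bound cannot be dropped either.

**Proposition 2.** *Let $s=2$, $\Lambda\ge3$ and $t=\min\{N,\lfloor\log_3\Lambda\rfloor\}$. Nature can force expected regret at least $\frac16\rho(1-\rho)pB\sqrt{tN}$ against rules $x_n=f_0^\top u_n$ of size at most $\Lambda$ with realized orders in $[0,B]$.*

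*Proof.* Use the demands of Proposition 1, and split time into $t$ consecutive blocks of length at least $N/(2t)$. Let $Y_j$ be the sum of $X_n-\rho$ over block $j$. Put $\delta_j=\mathbf 1\{Y_j>0\}$ and $\mu_j=\sum_{i\le j}\delta_i3^{-i}$.

In block $j$, Nature announces $u^1=3^jB/\Lambda$ and $u^2=\mu_{j-1}u^1$. These signals lie in $[0,B]$ and depend only on the past. The rule $x=\frac23\Lambda(\mu_tu^1-u^2)$ has size at most $\Lambda$. In block $j$ it orders
$$\tfrac23B\Big(\delta_j+\sum_{i>j}\delta_i3^{j-i}\Big)\in[0,B].$$
The later $\delta_i$ are independent of $Y_j$, so the rule's expected profit is $\frac23pB\sum_j\mathbb EY_j^+$. Newsvendor's expected profit is zero. Now apply (5). □

The upper bounds use the profit function only in Lemma 2. They therefore hold for any sequence of concave gains on $[0,B]$, provided a supergradient of modulus at most $p$ is observed at each decision. For squared-error prediction of a $[0,B]$-valued series, one takes $p=2B$. Unlike the bounds of [7] and [14], ours depend on the number of state variables, but they allow any eigenvalues in the closed unit disc. We do not know whether the factor $d^{3/2}$ in Theorem 2 can be reduced to $\sqrt d$ in polynomial time, and we have not optimized the constants.

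We close with the market-saturation example of [12], which was left there to numerical integration. A Gompertz rule can be written as
$$y_n'=\bar y\exp(-be^{a(1-n)}),\qquad0\le\bar y\le B,\quad0\le b\le\bar b,\quad a>0.$$
Let $d=\lceil2e\bar b+\log_2N\rceil$, and suppose that $1\le d\le N$. The first $d$ terms of the outer exponential's series are geometric sequences in $n$, and their sum is within $B/N$ of $y_n'$. Dividing this sum by $1+1/N$ gives a recurrence $x\in[-B,B]^N$ of order $d$ with $\|y'-x\|_1\le2B$. For fixed $\bar b$, Theorem 1 thus gives regret $O(pB\sqrt N\ln N)$ by an explicit algorithm, uniformly in the speed of growth. If the trend is multiplied by an unknown $[0,1]$-valued seasonal recurrence of order $d'$, and $dd'\le N$, the same algorithm applies with $dd'$ in place of $d$.
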